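\documentclass[aps,notitlepage,pra,nofootinbib]{revtex4-1}

\usepackage{mathpazo}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}
\usepackage[breaklinks=true,colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand\Tr{\mathrm{Tr}}
\newcommand\Ex{\mathbb{E}_\rho}
\newcommand\id{\mathbbm{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Average fidelity in quantum tomography: a short proof of the Kueng--Ferrie bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the bound of Kueng and Ferrie on the average fidelity of a quantum state estimator, including their formula for the optimizing matrix. The proof consists of two applications of the Cauchy--Schwarz inequality. The first establishes the super-fidelity inequality, which the original argument quotes from the literature. The second replaces both the Birkhoff--von Neumann theorem and a calculation with Lagrange multipliers. Only basic linear algebra is assumed, and every distribution of states in every finite dimension is covered.
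\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A tomography experiment ends with a guess $\sigma$ for an unknown quantum state $\rho$. Both belong to
\begin{equation}
\mathcal S := \left\{ X \in L(\mathbb C^d) :\; X \geq 0,\; \Tr(X) = 1 \right\},
\end{equation}
and the guess is usually scored by the \emph{fidelity} \cite{Uhlmann,Jozsa}
\begin{equation}
F(\rho,\sigma) := \left[ \Tr \sqrt{\rho^{1/2} \sigma \rho^{1/2}} \right]^2 .
\end{equation}
What remains unknown about $\rho$ once the data are in is described by a probability measure $\mathrm d\rho$ on $\mathcal S$. The natural question is how large the \emph{average fidelity} $\Ex[F(\rho,\sigma)]$ can be made by a good choice of $\sigma$.

For a qubit, the answer is due to Bagan \emph{et al.} \cite{Bagan}. Kueng and Ferrie \cite[Theorem 3]{KuengFerrie} then found a closed-form upper bound in all dimensions, which is exact for $d=2$. Later work has solved related problems: the case of diagonal states \cite{FerrieBlumeKohout}, and the maximization of the average of $\sqrt F$ over a finite ensemble \cite{Afham}. Our subject is the Kueng--Ferrie bound itself, which turns out to need far less machinery than was used to obtain it.

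\section{Summary of Results} \label{sec:results}

\subsection{The bound and its optimizer}

The bound depends on the distribution through the quantities
\begin{equation}
\hat\rho := \Ex[\rho], \qquad
p_\rho := \Ex\left[\sqrt{1-\Tr(\rho^2)}\right], \qquad
D := d\left( p_\rho^2 + \Tr(\hat\rho^2) \right) - 1 .
\end{equation}
It is the optimal value of a relaxed problem, in which $\mathcal S$ is enlarged to
\begin{equation}
\mathcal E := \left\{ X \in L(\mathbb C^d) :\; X = X^*,\; \Tr(X) = 1,\; \Tr(X^2) \leq 1 \right\}
\end{equation}
and $F$ gives way to the \emph{super-fidelity} \cite{Miszczak,Mendonca}
\begin{equation}
G(X,Y) := \Tr(XY) + \sqrt{1-\Tr(X^2)}\sqrt{1-\Tr(Y^2)}, \qquad X,Y \in \mathcal E .
\end{equation}

\begin{theorem}[Kueng and Ferrie] \label{thm:main}
Let $d$ be finite and let $\mathrm d\rho$ be any probability measure on $\mathcal S$. Then $D \geq 0$, and every $\sigma \in \mathcal S$ satisfies
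\begin{equation} \label{eq:bound}
\Ex[F(\rho,\sigma)] \leq B := \frac1d \left( 1 + \sqrt{d-1}\,\sqrt{D} \right).
\end{equation}
Moreover, $B = \max_{\sigma \in \mathcal E} \Ex[G(\rho,\sigma)]$. If $D>0$, the unique maximizer is
\begin{equation} \label{eq:optimizer}
\sigma^\sharp = \frac1d \id + \sqrt{\frac{d-1}{D}} \left( \hat\rho - \frac1d \id \right).
\end{equation}
If $D=0$, every element of $\mathcal E$ is a maximizer.
\end{theorem}

As in \cite{KuengFerrie}, $\sigma^\sharp$ is optimal for the relaxed problem and may have negative eigenvalues. We have added the last sentence of the theorem to cover the case in which \eqref{eq:optimizer} is undefined.

The other results of \cite{KuengFerrie} on mixed states follow in a few lines. The first recovers the qubit optimum of \cite{Bagan}.

\begin{corollary} \label{cor:qubit}
If $d=2$, then $\max_{\sigma\in\mathcal S}\Ex[F(\rho,\sigma)] = B$, and for $D>0$ the optimal estimator is $\sigma^\sharp$.
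\end{corollary}

The second contains Theorem 2 and Corollary 2 of \cite{KuengFerrie}, where the constant is $\frac14$ rather than $\frac12$.

\begin{corollary} \label{cor:variance}
In every dimension, $B \leq 1 - \frac12 \Tr\left( \Ex[\rho^2] - \hat\rho^2 \right)$.
\end{corollary}

\subsection{Relation to earlier proofs}

The only earlier proof of Theorem~\ref{thm:main} known to us is the original one. It begins by quoting the inequality $F \leq G$ of Miszczak \emph{et al.} \cite[Theorem 1]{Miszczak}, which in turn rests on a lemma comparing a pair of states with a pair of diagonal matrices having the same spectra. The Birkhoff--von Neumann theorem then reduces the optimization to matrices that commute with $\hat\rho$. Finally, the relaxed problem is solved with a Lagrange multiplier. This involves solving a quadratic equation, excluding one root and verifying feasibility, with the case $p_\rho=0$ set aside.

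Our proof has two steps, and neither involves a reduction to commuting matrices.
\begin{enumerate}
\item In a suitable basis, $F \leq G$ is the Cauchy--Schwarz inequality for real numbers, weighted by the $2\times2$ principal minors of $\rho$. The basis is that of the optimal measurement of Fuchs and Caves \cite{FuchsCaves}. Isolating the difference $F - \Tr(\rho\sigma)$ is an idea from \cite{Miszczak}, and for commuting states our inequality is Lemma 2 of that paper. We have not seen the argument with minors elsewhere.
\item Up to an additive constant, $G$ is an inner product of vectors of fixed length, so Cauchy--Schwarz also maximizes its average. This is precisely how Bagan \emph{et al.} treat the qubit \cite[Eqs.~(2.6)--(2.9)]{Bagan}. The vectors needed in higher dimensions are known too: see \cite{Miszczak}, \cite[Eqs.~(16)--(18)]{Mendonca} and, for the centered form used here, \cite[Sec.~4]{Lee}. Our contribution to this step is only to combine the two.
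\end{enumerate}
We prove $F\leq G$ instead of citing it because it is equivalent to the bound \eqref{eq:bound}; see Section~\ref{sec:geometry}.

\section{Proofs} \label{sec:proofs}

\subsection{A complete proof of Theorem \ref{thm:main}}

\begin{lemma} \label{lem:super}
$F(\rho,\sigma) \leq G(\rho,\sigma)$ for all $\rho,\sigma \in \mathcal S$.
\end{lemma}

\begin{proof}
Both sides are continuous, so we may assume that $\rho$ is invertible. The positive semidefinite matrix
\begin{equation*}
T := \rho^{-1/2} \sqrt{\rho^{1/2}\sigma\rho^{1/2}}\; \rho^{-1/2}
\qquad\text{satisfies}\qquad
T\rho T = \sigma, \quad \Tr(T\rho) = \sqrt{F(\rho,\sigma)} .
\end{equation*}
In an orthonormal basis with $T = \mathrm{diag}(t_1,\ldots,t_d)$, these relations read $\sigma_{ij} = t_i t_j \rho_{ij}$ and $\sum_i t_i\rho_{ii} = \sqrt{F(\rho,\sigma)}$. Hence the minors $w_{ij} := \rho_{ii}\rho_{jj} - \rho_{ij}\rho_{ji}$ obey
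\begin{alignat*}{2}
\sum_{i,j} w_{ij}
&= \Big(\sum_i \rho_{ii}\Big)^2 - \sum_{i,j}\rho_{ij}\rho_{ji}
&&= 1 - \Tr(\rho^2), \\
\sum_{i,j} w_{ij}\, t_i t_j
&= \Big(\sum_i t_i\rho_{ii}\Big)^2 - \sum_{i,j}\sigma_{ij}\rho_{ji}
&&= F(\rho,\sigma) - \Tr(\rho\sigma), \\
\sum_{i,j} w_{ij}\, (t_i t_j)^2
&= \Big(\sum_i \sigma_{ii}\Big)^2 - \sum_{i,j}\sigma_{ij}\sigma_{ji}
&&= 1 - \Tr(\sigma^2).
\end{alignat*}
All $w_{ij}$ are non-negative because $\rho \geq 0$. By Cauchy--Schwarz, the middle sum is at most the geometric mean of the other two, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider pairs consisting of a Hermitian matrix and a real number, with the Euclidean inner product $\langle (X,x),(Y,y)\rangle = \Tr(XY) + xy$. For $X \in \mathcal E$ put
\begin{equation*}
v(X) := \left( X - \tfrac1d\id,\; \sqrt{1-\Tr(X^2)} \right),
\qquad\text{and let}\qquad
m := \Ex[v(\rho)] = \left( \hat\rho - \tfrac1d\id,\; p_\rho \right).
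\end{equation*}
Matrices of unit trace satisfy $\Tr\left[(X-\frac1d\id)(Y-\frac1d\id)\right] = \Tr(XY) - \frac1d$. Therefore
\begin{equation} \label{eq:inner}
G(X,Y) = \frac1d + \langle v(X),v(Y)\rangle, \qquad
\|v(X)\|^2 = \frac{d-1}{d}, \qquad
\|m\|^2 = \frac{D}{d}.
\end{equation}
In particular $D \geq 0$, and Cauchy--Schwarz gives, for every $\sigma \in \mathcal E$,
\begin{equation} \label{eq:cs}
\Ex[G(\rho,\sigma)] = \frac1d + \langle m, v(\sigma)\rangle \leq \frac1d + \|m\|\,\|v(\sigma)\| = B .
\end{equation}
Together with Lemma~\ref{lem:super} and $\mathcal S \subseteq \mathcal E$, this proves \eqref{eq:bound}.

It remains to read off the case of equality in \eqref{eq:cs}. If $D=0$, then $m=0$ and equality always holds. If $D>0$, it holds exactly when $v(\sigma) = c\,m$ with $c = \sqrt{(d-1)/D}$. The matrix component of this equation says $\sigma = \sigma^\sharp$. Conversely, $\sigma^\sharp$ is Hermitian with unit trace, and $\Tr\left[(\sigma^\sharp)^2\right] + (c\,p_\rho)^2 = \frac1d + \|c\,m\|^2 = 1$. Since $c\,p_\rho \geq 0$, this shows $\sigma^\sharp \in \mathcal E$ and $v(\sigma^\sharp) = c\,m$.
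\end{proof}

\subsection{Proofs of Corollary \ref{cor:qubit} and Corollary \ref{cor:variance}}

\begin{proof}[Proof of Corollary~\ref{cor:qubit}]
The diagonal weights $w_{ii}$ in the proof of Lemma~\ref{lem:super} vanish. For $d=2$ the three sums are thus $2w_{12}$, $2w_{12}t_1t_2$ and $2w_{12}(t_1t_2)^2$, with $t_1t_2 \geq 0$. So $F=G$ for invertible $\rho$, and by continuity for all $\rho$. Also $\mathcal E = \mathcal S$, because a $2\times2$ matrix of unit trace has $1-\Tr(X^2) = 2\det X$. The relaxed problem solved in Theorem~\ref{thm:main} is therefore the original one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
Applying $\sqrt{ab} \leq \frac12(a+b)$ to the definition of $G$ gives $G(\rho,\sigma) \leq 1 - \frac12\Tr\left[(\rho-\sigma)^2\right]$, as in \cite[Eq.~(41)]{Mendonca}. Hence every $\sigma\in\mathcal E$ satisfies
\begin{equation*}
\Ex[G(\rho,\sigma)] \leq 1 - \frac12 \Tr\left(\Ex[\rho^2] - \hat\rho^2\right) - \frac12\Tr\left[(\hat\rho-\sigma)^2\right].
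\end{equation*}
Drop the last term and maximize over $\sigma$.
\end{proof}

\section{Geometric interpretation of the bound} \label{sec:geometry}

The map $v$ places $\mathcal E$ on a hemisphere of radius $R = \sqrt{(d-1)/d}$, with the maximally mixed state at the pole and the pure states on the equator. A distribution of states becomes a distribution of mass on this hemisphere, and $m$ is its center of mass. The ray from the origin through $m \neq 0$ meets the hemisphere at $v(\sigma^\sharp)$. Furthermore, $1-B = R\,(R-\|m\|)$ is proportional to the depth of $m$ below the surface.

Concentrating nearly all the mass at one point shows that any proof of the bound also proves Lemma~\ref{lem:super}.

\begin{proposition}
The validity of \eqref{eq:bound} for all distributions supported on two states implies $F \leq G$.
\end{proposition}

\begin{proof}
Give the states $\tau$ and $\sigma$ probabilities $\epsilon \in (0,1)$ and $1-\epsilon$. By \eqref{eq:inner}, $\|m\|^2 = R^2 - 2\epsilon(1-\epsilon)\left(1-G(\tau,\sigma)\right)$. Thus \eqref{eq:bound} yields
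\begin{equation*}
1 - \epsilon\left(1-F(\tau,\sigma)\right)
\leq \frac1d + R\|m\|
\leq \frac1d + \frac{R^2+\|m\|^2}{2}
= 1 - \epsilon(1-\epsilon)\left(1-G(\tau,\sigma)\right).
\end{equation*}
Subtract one, divide by $\epsilon$ and let $\epsilon \to 0$.
\end{proof}

\section{Conclusion}

We have derived the Kueng--Ferrie bound and its optimizer directly from the definition of fidelity. Non-commutativity enters only through the matrix $T$ with $T\rho T=\sigma$. Once $T$ is diagonalized, one Cauchy--Schwarz inequality bounds the fidelity by an inner product on a hemisphere, up to an additive constant. From there, the qubit argument of Bagan \emph{et al.} works in every dimension.

\end{document}
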